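# A Short Proof of the Regret Bound for Meta-Learning with Neural Bandit Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi et al. (NeurIPS 2023) bound the regret of BASS, a neural bandit that schedules meta-training tasks, by analyzing the convergence and generalization of its two networks. We give a short, self-contained proof that does not examine these networks. Under the prescribed learning rates, every task schedule ends near the initialization, where the generalization loss is almost constant. The bound therefore holds for all schedulers simultaneously, with no separateness assumption. We also make the polynomials in the theorem explicit. The one in the learning rates has to grow with the number of inner-loop steps, and we show that the statement is false otherwise.

## 1 Introduction

A task scheduler decides which tasks a meta-learner trains on in each iteration. Qi et al. [1] cast this choice as a contextual bandit problem and propose BASS, which scores each candidate task with an exploitation network and an exploration network. Their main result, Theorem 5.2, compares the trained meta-model with the best one reachable in hindsight. After $K$ iterations, the gap in generalization loss is $\widetilde{\mathcal O}(1/\sqrt K)$, plus terms that vanish as the networks widen.

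The proof in [1] introduces a shadow scheduler trained on the optimal schedule. It controls nine error terms through more than a dozen lemmas and corollaries, which rest on the theory of over-parameterized networks [2, 3].

Our starting point is that the theorem divides the meta-model's learning rates by both its width and a polynomial. Suppose gradients near the initialization have norm at most $G$. Then $K$ outer steps and $J$ inner steps of rate $\eta$ move the parameters by at most $(K+J)\eta G$, and change the loss by at most $(K+J)\eta G^2$. The width cancels in $\eta G^2$, and the polynomial makes the remainder small. Our contributions are as follows:

- **[Regret Bound]** We derive the theorem from one gradient estimate. The argument treats all batch sizes and all schedulers at once, and uses none of the hypotheses on the BASS networks.
- **[Gradient Estimate]** We prove this estimate directly, by a moment computation and a union bound over activation patterns. No result about neural networks is imported.
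- **[Scope of the Theorem]** The polynomial in the learning rates is unspecified in [1]. We give one that works, and show that it can be neither arbitrary nor independent of an unbounded $J$. This counterexample is separate from the proof.

## 2 Related Works

**Neural Bandits and Task Scheduling.** The analysis in [1] builds on that of EE-Net [4], and it is the only earlier proof of the theorem that we know. The closest precursor of our argument is also in [1]. Its Lemma D.13 bounds the regret of uniform sampling by a gradient norm times a displacement, assuming a convex loss. That calculation drops the polynomial from the learning rates and gives a bound that does not decay. We keep the polynomial and do not need convexity.

**Wide Networks near Initialization.** That wide networks move little during training is familiar from the neural tangent kernel and lazy training literature [5, 6]. Gradient bounds with polynomial dependence on depth are due to Allen-Zhu, Li and Song [2]; see also Cao and Gu [3]. Our Lemma B.1 is a cruder bound of this kind with a short proof. From [2] we take the plan of bounding products of consecutive layers and the way of counting changed activations. The sign symmetry that turns ReLU gates into fair coins appears in [2] and in Hanin and Nica [7]. We apply it to every sparse modification of the initial gates, so that changed gates need no separate perturbation analysis. Our counterexample exploits the instability of gradient descent on nonsmooth losses, which is studied in the convex case in [8].

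## 3 Problem Definition and Learning Objective

We use the setting analyzed in [1]. Throughout, $C,C_1,C_2,c$ are positive absolute constants, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map.

**Meta-model and Loss.** The meta-model is a fully-connected ReLU network of depth $L_{\mathcal F}\ge2$ and width $m_{\mathcal F}$, with at most $m_{\mathcal F}$ outputs:
$$\mathcal F(x;\Theta)=W_{L_{\mathcal F}}\,\sigma\big(W_{L_{\mathcal F}-1}\cdots\sigma(W_1x)\big),\qquad \|x\|=1 .$$
The vector $\Theta$ collects all the weights. The entries of $\Theta^{(0)}$ are independent, with law $N(0,1)$ in the last layer and $N(0,2/m_{\mathcal F})$ in the others.

The sample loss $\mathcal L(x;\Theta)$, whose label we suppress, lies in $[0,1]$ and is $1$-Lipschitz in the network output. Any other absolute Lipschitz constant only changes constants below. The loss of a sample set is the mean of its sample losses. Gradients are computed by back-propagation, with $\sigma'(0)=0$.

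Some of these conventions enter [1] only through its proof. The ReLU activation and unit inputs come from [2, 3], on which that proof relies. The bounded derivative of the loss is used in its Lemmas D.14 and D.15. The first-order outer step below is the one analyzed in its Appendices D.1.1 and D.2.1.

**Meta-training Process.** In iteration $k\in[K]$, a pool of $N_{\rm task}$ tasks is drawn from $\mathcal P(\mathcal T)$, independently of $\Theta^{(0)}$ and of earlier pools. Each task has a support set $D^s_{\mathcal T}$ and a query set $D^q_{\mathcal T}$, drawn from its data distribution $\mathcal D_{\mathcal T}$. Let $\mathcal I(\mathcal T,\Theta)$ be the result of $J$ gradient steps of rate $\eta_1$ on $\mathcal L(D^s_{\mathcal T};\cdot)$, started at $\Theta$. A scheduler picks a batch $\Omega_k$ of $B$ tasks from the pool, and
$$\Theta^{(k)}=\Theta^{(k-1)}-\frac{\eta_2}{B}\sum_{\mathcal T\in\Omega_k}(\nabla\mathcal L)\big(D^q_{\mathcal T};\mathcal I(\mathcal T,\Theta^{(k-1)})\big).\tag{1}$$

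**Learning Objective.** Let $\mathcal W$ be the set of final parameters reachable by some choice of batches from the realized pools. Let $\Theta^{(K),*}$ minimize the generalization loss over $\mathcal W$. The regret is
$$R(K)=\mathbb E_{\mathcal T\sim\mathcal P(\mathcal T),\,x\sim\mathcal D_{\mathcal T}}\Big[\mathcal L\big(x;\mathcal I(\mathcal T,\Theta^{(K)})\big)-\mathcal L\big(x;\mathcal I(\mathcal T,\Theta^{(K),*})\big)\Big].$$

## 4 Theoretical Analysis

BASS selects its batches with two networks of depth $L$ and width $m$. Theorem 5.2 of [1] places conditions on their width, learning rates and training time. It also assumes *$\rho$-separateness*: the normalized contexts of the chosen tasks are at pairwise distance at least $\rho>0$. Here the context of a task is the result of (1) with that task alone as the batch.

We need none of these hypotheses, so we restate the theorem without them and with the remaining polynomials made explicit. As usual, $\log(1/\delta)$ in a width requirement is read as $\max\{1,\log(1/\delta)\}$.

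**Theorem 4.1** (Theorem 5.2 of [1]). *Let $\delta\in(0,1)$, and suppose that*
$$m_{\mathcal F}\ge C\,KN_{\rm task}L_{\mathcal F}^{15}\log(1/\delta),\qquad \eta_1,\eta_2=\Theta\Big(\frac{m_{\mathcal F}^{-1}}{P}\Big),\qquad P\ge\sqrt K\,(K+J)\,L_{\mathcal F}^3 .$$
*Then, with probability at least $1-\delta$, the regret of BASS satisfies*
$$R(K)\le\mathcal O\Big(\frac{1}{\sqrt K}\Big(\sqrt{2\xi_f}+\frac{3L}{\sqrt2}+(1+2\gamma_1)\sqrt{2\log(K/\delta)}\Big)\Big)+\mathcal O\Big(\frac{\xi_L^2KJB\sqrt{L_{\mathcal F}}}{\sqrt{m_{\mathcal F}}}\Big)+\gamma_m .\tag{2}$$
*Here $\xi_f\le\mathcal O(1/K)$, $\xi_L=c_\xi^L$, $\gamma_1=\mathcal O(1)$ and $\gamma_m=\mathcal O(m^{-1/c_\gamma})$ are the nonnegative quantities of [1].*

For a given $J$, one may take the polynomial $P=K(K+J)L_{\mathcal F}^3$. One polynomial also serves all $J\le Q(K,N_{\rm task},L_{\mathcal F})$, for any prescribed polynomial $Q$, namely $P=K(K+Q)L_{\mathcal F}^3$. Theorem 4.1 follows from a bound that holds for all $J$ and all learning rates.

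**Theorem 4.2.** *Let $\delta\in(0,1)$ and $m_{\mathcal F}\ge C_2L_{\mathcal F}^{15}\log(4KN_{\rm task}/\delta)$. With probability at least $1-\delta$, every choice of batches satisfies*
$$R(K)\le C\,L_{\mathcal F}^3\,m_{\mathcal F}\,(K\eta_2+J\eta_1)+\frac1K .\tag{3}$$

Both theorems are proved in Appendix B. With $P=K(K+J)L_{\mathcal F}^3$, the bound (3) is $\mathcal O(1/K)$, which is smaller than (2). The next result shows that a condition linking $P$ to $J$ cannot be avoided.

**Proposition 4.3.** *Fix $K\ge2$, $J\ge1$ and $0<\tau\le1/J$. Let $L_{\mathcal F}=N_{\rm task}=2$, $B=1$ and $\eta_1=\eta_2=2\tau/m_{\mathcal F}$. For each width there are an instance of the setting of Section 3 and a number $\rho>0$ with the following property. As $m_{\mathcal F}\to\infty$, uniformly over schedulers that do not see future pools, $\rho$-separateness holds with probability $1-o(1)$, and*
$$\mathbb P\big(R(K)\ge J\tau/9\big)\ge 1/8-o(1).$$

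The proof is in Appendix C. To compare this with (2), take any polynomial $P\ge1$ in $K,N_{\rm task},L_{\mathcal F}$, and set $\tau=1/(2P)$ and $J=\lfloor2P\rfloor$. For large $m_{\mathcal F}$, BASS has regret at least $1/18$ with probability above $1/10$. Yet for $\delta=1/10$ and fixed $L$, the right side of (2) becomes arbitrarily small when we choose $K$, then $m_{\mathcal F}$, then $m$ large.

Hence, with absolute constants in (2), no polynomial serves all $J$. The case $P=1$ shows that the weaker condition $\eta_1,\eta_2\le\mathcal O(1/m_{\mathcal F})$, which the proof in [1] invokes, is insufficient already for $J=2$.

## 5 Conclusion

The regret bound for BASS follows from the size of the meta-model's learning rates and a gradient estimate near the initialization. It holds equally for uniform sampling and for every other scheduler. A guarantee that separates schedulers would need a finer error scale, or larger learning rates together with further assumptions or a weaker comparator.

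## A Appendix: Limitation

We do not prove (2) with one polynomial and one constant for all $J$, because Proposition 4.3 refutes that reading. The counterexample uses a nonconvex, nonsmooth loss, so it leaves that reading open for particular losses such as the squared loss. The powers of $L_{\mathcal F}$ are not optimized. Our results have no bearing on the experiments in [1].

## B Appendix: Theoretical Analysis

Write $M=m_{\mathcal F}$, $H=L_{\mathcal F}$ and $N=N_{\rm task}$. Define
$$\omega=M^{-1/2},\qquad \mathcal B=\{\Theta:\|\Theta-\Theta^{(0)}\|\le\omega\},\qquad g(x)=\sup_{\Theta\in\mathcal B}\|\nabla_\Theta\mathcal F(x;\Theta)\| .$$
Along a segment in parameter space, every neuron is continuous and piecewise polynomial. The segment therefore splits into finitely many intervals on which all ReLU gates are constant, and there back-propagation gives the derivative along the segment. Thus a gradient bound on $\mathcal B$, for the output or for a hidden layer, is also a Lipschitz bound on $\mathcal B$.

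### B.1 Bounding the Regret (Proof of Theorems 4.1 and 4.2)

The proof uses one lemma, which is proved in Subsection B.2.

**Lemma B.1.** *There are $C_1,C_2\ge1$ such that the following holds with $G=C_1H^{3/2}\sqrt M$. If $0<\varepsilon\le1/2$ and $M\ge C_2H^{15}\log(1/\varepsilon)$, then every fixed unit vector $x$ satisfies $\mathbb E\,(g(x)-G)_+\le\varepsilon G$.*

**[Discarding rare sample sets]** Take $\varepsilon=\delta/(4KN)$. Call a sample set *regular* if the mean of $g$ over it is at most $2G$. The loss of a regular set is $2G$-Lipschitz on $\mathcal B$, and its gradient there has norm at most $2G$.

On an irregular set, the mean of $(g-G)_+$ exceeds $G$. By Lemma B.1 and Markov's inequality, a set drawn independently of $\Theta^{(0)}$ is irregular with probability at most $\varepsilon$. So all $2KN$ support and query sets in the pools are regular with probability at least $1-\delta/2$.

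For a fresh test pair $(\mathcal T,x)$, let $\beta$ be the probability, given $\Theta^{(0)}$, that $D^s_{\mathcal T}$ or $\{x\}$ is irregular. Since $\mathbb E\beta\le2\varepsilon$, we have $\beta\le1/K$ with probability at least $1-\delta/2$. We work on the intersection of these two events.

**[Bounding the displacement]** Put $r=2G(K\eta_2+J\eta_1)$. We claim that $R(K)\le4Gr+1/K$, which is (3). If $r>\omega$, then $4Gr>1\ge R(K)$. So assume $r\le\omega$.

Consider any point obtained by $k\le K$ outer steps, followed by $j\le J$ inner steps on a regular set. It lies within $2G(k\eta_2+j\eta_1)\le r$ of $\Theta^{(0)}$. This follows by induction on $(k,j)$ in lexicographic order, because each step uses gradients of regular sets at earlier points, and those points lie in $\mathcal B$.

**[Assembling the results]** If $D^s_{\mathcal T}$ and $\{x\}$ are regular, then $\mathcal I(\mathcal T,\Theta^{(K)})$ and $\mathcal I(\mathcal T,\Theta^{(K),*})$ lie in $\mathcal B$ and are at most $2r$ apart. Their losses at $x$ differ by at most $4Gr$. The remaining test pairs contribute at most $\beta\le1/K$ to the regret. This proves Theorem 4.2.

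The width condition of Theorem 4.1 implies that of Theorem 4.2, and its learning rates turn (3) into $R(K)=\mathcal O(1/\sqrt K)$. The term $3L/\sqrt{2K}$ in (2) already accounts for this, and the other terms are nonnegative. This proves Theorem 4.1. $\square$

### B.2 Bounding the Gradient (Proof of Lemma B.1)

The network depends on $W_1$ only through $W_1x$. The map $W_1\mapsto W_1x$ is a contraction, and at initialization $W_1x$ has independent $N(0,2/M)$ entries. We may therefore assume that the input is the scalar $x=1$. Put
$$h_0=1,\qquad z_l=W_lh_{l-1},\qquad D_l=\operatorname{diag}\big(\mathbf 1\{z_{l,i}>0\}\big),\qquad h_l=D_lz_l ,$$
so that $\mathcal F=z_H$. A superscript $0$ denotes the value at initialization. In a direction $\Delta=(\Delta_1,\dots,\Delta_H)$, back-propagation gives
$$\nabla z_l[\Delta]=\Delta_lh_{l-1}+\sum_{j<l}W_l\,(D_{l-1}W_{l-1}\cdots D_{j+1}W_{j+1})\,D_j\Delta_jh_{j-1}.\tag{4}$$

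Set
$$\mu=\frac1{64H^4},\qquad t=\frac{\mu}{4\sqrt M},\qquad\kappa=70\sqrt H,\qquad\lambda=24\kappa^2\sqrt H,\qquad G=\lambda\sqrt M .$$
Call an array of signs $s=(s_{l,i})_{l<H,\,i\le M}$ *sparse* if it has at most $\mu M$ minus signs in each layer. Let $D^s_l=\operatorname{diag}(\mathbf 1\{s_{l,i}z^0_{l,i}>0\})$, so that the minus signs mark which initial gates are flipped. The next lemma is proved in Subsection B.3.

**Lemma B.2.** *For $M\ge H$, the following hold with probability at least $1-3H^2e^{-cM/H^8}$.*

1. *$\|W^0_l\|\le5$ for $l<H$, and $\|W^0_H\|\le5\sqrt M$.*
2. *$\|D^s_bW^0_b\cdots D^s_aW^0_a\|\le\kappa$ for all sparse $s$ and all $1\le a\le b<H$.*
3. *For $l<H$, the vector $z^0_l$ has no zero coordinate and at most $\mu M/2$ coordinates in $[-t,t]$.*

**[On the event of Lemma B.2]** We show by induction over the hidden layers that, throughout $\mathcal B$, at most $\mu M$ gates per layer differ from their initial values. Let $l\le H$, and suppose this holds for the layers below $l$.

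For each $\Theta\in\mathcal B$ there is then a sparse $s$ with $D_j=D^s_j$ for all $j<l$. Write $W_j=W^0_j+E_j$, where $\|E_j\|\le\omega$, and expand $D_bW_b\cdots D_aW_a$ for $a\le b<l$. A term with $i$ factors $D_jE_j$ has at most $i+1$ remaining blocks, each bounded by item 2. Since $H\kappa\omega\le1/2$ for large $C_2$,
$$\|D_bW_b\cdots D_aW_a\|\le\kappa(1+\kappa\omega)^H\le2\kappa .$$
In particular, $\|h_j\|\le2\kappa$ for $j<l$. Insert these bounds and item 1 into (4), and use $\sum_j\|\Delta_j\|\le\sqrt H\|\Delta\|$. Throughout $\mathcal B$, we obtain
$$\|\nabla z_l\|\le\lambda\quad\text{if }l<H,\qquad\|\nabla z_l\|\le\lambda\sqrt M\quad\text{if }l=H.\tag{5}$$

If $l<H$, it follows that $\|z_l-z^0_l\|\le\lambda\omega$. Gate $i$ can change only if $|z^0_{l,i}|\le t$ or $|z_{l,i}-z^0_{l,i}|>t$. By item 3, the number of changed gates is at most
$$\frac{\mu M}2+\frac{\lambda^2\omega^2}{t^2}=\frac{\mu M}2+\frac{16\lambda^2}{\mu^2}\le\mu M ,$$
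because $32\lambda^2/\mu^3=\mathcal O(H^{15})$. This completes the induction, and (5) with $l=H$ gives $g(x)\le G$.

**[Off the event]** Formula (4) always gives $g(x)\le\sqrt H\prod_l(1+\|W^0_l\|)$. By independence of the layers and the tail bound (6) below, $\mathbb E\,g(x)^2\le C^HM$. For large $C_2$, the Cauchy–Schwarz inequality yields
$$\mathbb E\,(g(x)-G)_+\le\big(C^HM\cdot3H^2e^{-cM/H^8}\big)^{1/2}\le\varepsilon\sqrt M\le\varepsilon G.\qquad\square$$

### B.3 Ancillary Estimates (Proof of Lemma B.2)

**[Item 1]** A matrix $Z$ with independent $N(0,1)$ entries, at most $M$ rows and at most $M$ columns satisfies [9, Theorem II.13]
$$\mathbb P\big(\|Z\|>2\sqrt M+u\big)\le e^{-u^2/2}\qquad(u\ge0).\tag{6}$$
Taking $u=\sqrt M$ shows that item 1 fails with probability at most $He^{-M/2}$.

**[Item 2]** Fix $s$. Condition on the layers below $l$, and let $v$ be a vector determined by them. If $h^0_{l-1}=0$, then $D^s_l=0$. Otherwise, negating a row $w$ of $W^0_l$ almost surely toggles its gate, while preserving $\langle w,v\rangle^2$. Each gate is thus a fair coin independent of that square, and
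$$\|D^s_lW^0_lv\|^2\overset{d}{=}X\|v\|^2,\qquad X=\tfrac2M\chi^2_n,\quad n\sim\operatorname{Bin}(M,\tfrac12).\tag{7}$$

Let $q=\lfloor M/H\rfloor\ge M/(2H)$. The $q$-th moment of $\chi^2_n$ is $n(n+2)\cdots(n+2q-2)\le(n+2q)^q$. Using $y\le e^{y-1}$, we get
$$\mathbb EX^q\le\mathbb E\,e^{q(2n/M-1)+4q^2/M}=\cosh(q/M)^M\,e^{4q^2/M}\le e^{5q^2/M}\le e^{5q/H}.$$
Applying this layer by layer to $A=D^s_bW^0_b\cdots D^s_aW^0_a$ gives $\mathbb E\|Av\|^{2q}\le e^{5q}\|v\|^{2q}$ for every fixed $v$.

Now let $v$ be an independent standard Gaussian vector, so that $\mathbb E\|v\|^{2q}\le(M+2q)^q\le(2M)^q$. Projecting $v$ on a top right singular vector of $A$ gives
$$\mathbb E_v\|Av\|^{2q}\ge(2q-1)!!\,\|A\|^{2q}\ge(q/e)^q\|A\|^{2q}.$$
Hence $\mathbb E\|A\|^{2q}\le(4e^6H)^q$. Since $\kappa^2\ge4e^7H$, Markov's inequality gives $\mathbb P(\|A\|>\kappa)\le e^{-q}\le e^{-M/(2H)}$.

The number of sparse arrays is at most $(e/\mu)^{\mu MH}\le e^{2\sqrt\mu\,MH}=e^{M/(4H)}$. By a union bound over $s,a,b$, item 2 fails with probability at most $H^2e^{-M/(4H)}$.

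**[Item 3]** The variable $X$ is the mean of $M$ independent nonnegative variables with mean $1$ and second moment $6$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives $\mathbb P(X<1-u)\le e^{-Mu^2/12}$.

Take $u=1/(2H)$, and apply (7) with all signs positive and $v=h^0_{l-1}$. Except with probability $He^{-M/(48H^2)}$, we obtain $\|h^0_l\|^2\ge(1-u)^H\ge1/2$ for all $l<H$.

Given $h^0_{l-1}$ with $\|h^0_{l-1}\|^2\ge1/2$, the coordinates of $z^0_l$ are independent centered Gaussians of variance at least $1/M$. They are almost surely nonzero, and each lies in $[-t,t]$ with probability at most $t\sqrt M=\mu/4$. By Hoeffding's inequality, more than $\mu M/2$ of them do so with probability at most $e^{-\mu^2M/8}$. Summing over the layers and adding the failure probabilities above proves the lemma. $\square$

## C Appendix: Necessity of a Learning-Rate Condition (Proof of Proposition 4.3)

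This section is not used in the proof of the regret bound. Write $M=m_{\mathcal F}$ and $\eta=2\tau/M$. All limits are taken as $M\to\infty$, with $K,J,\tau$ fixed.

**[Constructing the tasks]** Put $a=\tau/2$, and call $(ia,(i+1)a)$ *cell* $i$. Let $p$ be the continuous function of period $(4J+4)a$ that

- vanishes on cell $-1$ and is constant on every odd cell;
- has slope $1$ on cells $0,2,\dots,2J$;
- has slope $-1$ on cells $-2,-4,\dots,-2J-2$.

A *probe* is a uniformly random translate of $p$ by a multiple of $2a$. A *toggle* is a uniformly random translate of $u\mapsto\frac12\operatorname{dist}(u,2a\mathbb Z)$ by a multiple of $a$. A task $f$ is a probe or a toggle with equal probability. These functions are $1$-Lipschitz, and they take values in $[0,1]$ because $(J+1)a\le1$.

A sample of task $f$ has input $x=1$ and label $(f,\zeta)$, where $\zeta$ is an independent uniform variable on $[0,1]$. Its loss at output $u$ is
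$$\Big(1-\frac1M\Big)f(u)+\frac{\zeta}{M(1+e^{-u})},$$
which is again $1$-Lipschitz with values in $[0,1]$. The second term serves only to ensure separateness. Each support set and each query set contains one sample.

**[Reducing to scalar dynamics]** The network is $\mathcal F=\sum_iv_i\sigma(w_i)$. Every inner or outer step subtracts $\eta\alpha\nabla\mathcal F(\Theta')$, where $|\alpha|\le1$ and $\Theta'$ is a point computed earlier. Let $b=(K+J)\eta\log M$. With probability $1-o(1)$:

- all initial weights have absolute value at most $\frac12\log M$;
- $\|w^0\|^2\le3$ and $\sum_i(v^0_i)^2\mathbf 1\{w^0_i>0\}=M/2+o(M)$;
- at most $M^{2/3}$ indices have $|w^0_i|\le b$, since their expected number is $\mathcal O(\sqrt M\log M)$.

We work on this event. In the box $\|\Theta-\Theta^{(0)}\|_\infty\le b$, every partial derivative of $\mathcal F$ has absolute value at most $\log M$. By induction, all iterates stay in the box. For any two points of the box,
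$$\langle\nabla\mathcal F(\Theta'),\nabla\mathcal F(\Theta'')\rangle=\sum_iv'_iv''_i\,\mathbf 1\{w'_i>0,\,w''_i>0\}+\sum_i\sigma(w'_i)\sigma(w''_i)=\frac M2+o(M).$$
Integrating along a step shows that it changes $\mathcal F$ by $-\tau\alpha+o(1)$.

Define the *ideal dynamics* on the real line, started at $\mathcal F(\Theta^{(0)})$, as follows. An inner step is $u\mapsto u-\tau f'(u)$. An outer step is $u\mapsto u-\tau f'(u_J)$, where $u_J$ is the result of $J$ inner steps from $u$. Each step moves by a whole number of cells, so the offset within the cell never changes.

Given $w^0$, the starting value is a centered Gaussian of variance $\|\sigma(w^0)\|^2$, which tends to $1$ in probability. So with probability $1-o(1)$, its distance from $a\mathbb Z$ exceeds the $o(1)$ error accumulated in $K+J$ steps. By induction, the true outputs then lie in the same cells as the ideal ones and differ from them by $o(1)$. This holds uniformly over schedules and test tasks.

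**[Comparing even and odd cells]** Fix the offset, and consider the ideal loss after adaptation.

From an odd cell, a probe causes no motion. Averaging over its translates gives mean loss $(J+1)a/2$.

From an even cell, a probe moves the point downhill by two cells per step. Relative to the translate, the point reaches cell $0$ or $-2$ within $J$ steps and then alternates between them. By symmetry, it ends in each with probability $1/2$. The two losses sum to $a$, so the mean loss is $a/2$.

The law of a toggle is invariant under a shift by one cell, so toggles contribute equally in the two cases. The ideal generalization loss in an odd cell therefore exceeds that in an even cell by $Ja/4=J\tau/8$.

**[Forcing a wrong choice]** An outer step preserves the parity of the cell for a probe, and reverses it for a toggle. With probability $1/2$, pool $K-1$ contains one task of each kind. Whichever the scheduler chooses, with conditional probability $1/4$ both tasks in pool $K$ are of the kind that ends in an odd cell. The other choice in iteration $K-1$ would then have ended in an even cell. Thus $R(K)\ge J\tau/8-o(1)$ with probability at least $1/8-o(1)$.

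**[Checking separateness]** Since $B=1$, the chosen contexts are $\Theta^{(1)},\dots,\Theta^{(K)}$. Fix one of the $2^K$ sequences of pool indices. Condition on all variables up to iteration $k$, except the $\zeta$ of the query sample used in that iteration. Then $\Theta^{(k)}$ has a non-atomic law on a line $\Theta^{(k-1)}+\mathbb R\,\nabla\mathcal F(\Theta')$.

This line misses the origin. Indeed, the $w$-part of $\Theta^{(k-1)}$ has norm $\mathcal O(1)$ and its $v$-part has norm $\Omega(\sqrt M)$, while the reverse holds for the gradient. The line therefore meets each ray from the origin at most once, so the normalized contexts are almost surely distinct.

On our event, their least pairwise distance, minimized over the $2^K$ sequences, is thus a positive random variable that does not depend on the scheduler. For a sufficiently small $\rho=\rho(M)>0$, it is at least $\rho$ with probability $1-o(1)$. $\square$
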